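\documentclass{article}
\usepackage[top=3cm,bottom=3cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cK}{\mathcal K}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{One leader for all missing initial data: approximate Stackelberg control of degenerate parabolic equations with weakly superlinear odd absorption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
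We consider a parabolic equation whose initial datum is completely unknown, in any dimension and with arbitrary degeneracy at the boundary. It has a bounded nonnegative potential and an absorption $f$ that is odd, and positive and convex on $(0,\infty)$. When the control regions leave an open set uncovered, we prove that one open-loop control can bring \emph{all} solutions arbitrarily close to zero if and only if $\int^\infty ds/f(s)<\infty$ and $\int^\infty ds/\sqrt{F(s)}=\infty$, where $F'=f$. For $f(s)=s\log^p(1+|s|)$ this means $1<p\le2$. The control works in any time and against every follower with a given finite budget, including low-regret and no-regret followers. For the weakly degenerate equation on an interval, zero can be replaced by any target. In that setting, with no follower and an interval as control region, we also find the best worst-case error for controls bounded by $M$. For the logarithmic absorption it is $\exp(-(T+o(1))\log^pM)$ if $1<p<2$. If $p=2$, the constant $T$ becomes $Te^{-2D}$, where $D$ is the largest distance to the control region in the metric of the diffusion.
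\end{abstract}

\section{Introduction}

Fix $T>0$, a bounded connected open set $\Omega\subset\R^n$, and nonempty open subsets $\omega,\cO,\cO_d$ of $\Omega$. We write $Q$, $\omega_T$, $\cO_T$, $\cO_d^T$ for the products of $(0,T)$ with these four sets. Our object is the system
\begin{equation}\label{eq}
\left\{\begin{array}{rcll}
y_t-\dv(k(x)\nabla y)+a_0y+f(y)&=&v\chi_{\cO}+h\chi_\omega&\text{in }Q,\\
y&=&0&\text{on }(0,T)\times\partial\Omega,\\
y(0,\cdot)&=&g&\text{in }\Omega.
\end{array}\right.
\end{equation}
A leader chooses $h$ and a follower chooses $v$. They make no measurement, and all they know about $g$ is that it lies in $L^2(\Omega)$. The state at time $t$ is written $y(t;h,v,g)$, and $\|\cdot\|$ is the $L^2$ norm in space. The following is assumed throughout.

\begin{assumption}\label{A}
The coefficient $k$ is a $C^1$ field of symmetric positive definite matrices on $\Omega$. The potential satisfies $0\le a_0\in L^\infty(Q)$. The function $f\in C^1(\R)$ is odd, and it is positive and convex on $(0,\infty)$. We put $F(s)=\int_0^sf$.
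\end{assumption}

Nothing is required of $k$ at $\partial\Omega$, and the boundary condition has the variational meaning given in Section \ref{well}. A basic example is the weakly degenerate case, used to describe the dispersion of a gene type in a population:
\begin{equation}\label{W}
\begin{gathered}
\Omega=(0,1),\qquad k\in C([0,1])\cap C^1((0,1]),\qquad k(0)=0,\qquad k>0\text{ on }(0,1],\\
xk'(x)\le\tau k(x)\quad\text{for some }\tau\in[0,1).
\end{gathered}
\end{equation}
Here $k(x)\ge k(1)x^\tau$, so that $1/k\in L^1(0,1)$.

Hierarchic control and low-regret control are both due to J.-L.~Lions \cite{L94,L92}. They were combined for the heat equation with a missing initial datum in \cite{FMN}. Djomegne, Kenne and Foko Tiomela \cite{DKF} took up the linear equation under \eqref{W}. The objective they assign to the leader is
\begin{equation}\label{goal}
y(T;h,v,g)=0,
\end{equation}
with $g$ unknown, but their controllability statement concerns only the state issued from $g=0$. A linear equation allows nothing better, since $y(T;h,v,g)-y(T;h,v,0)$ does not depend on the controls. We ask for which absorptions the original objective can be met, to any accuracy, for all $g$ at once.

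When $g$ is \emph{known} and the diffusion is the Laplacian, the theory is well developed. Global null controllability holds for $f(s)=o(|s|\log^{3/2}|s|)$ \cite{Ba,FZ}. It fails in small time for $s\log^p(1+|s|)$ with $p>2$ \cite{AT}. Le Balc'h \cite{LB} treated $p<2$ in large time, by first making the state nonnegative and then comparing it with an ordinary differential equation. Two recent preprints \cite{P1,P2} pass the exponent $3/2$ in small time, and the second reaches the exponent $2$. These small-time null controls are computed from the initial state. For degenerate equations with known data, see \cite{ACF,CMV}.

We keep the functionals of \cite{DKF}. Given $z_d\in L^2(\cO_d^T)$, $\mu>0$ and $\gamma\ge0$, let
\begin{align*}
J(h;v,g)&=\int_{\cO_d^T}|y(t;h,v,g)-z_d|^2\,dx\,dt+\mu\int_{\cO_T}|v|^2\,dx\,dt,\\
J_1(h;v,g)&=J(h;v,g)-J(0;0,g)-\gamma\|g\|^2 .
\end{align*}
The follower has a budget $R\in(0,\infty]$ and chooses in $\cU_R=\{v\in L^2(\cO_T):\|v\|_{L^2(\cO_T)}\le R\}$.

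\begin{problem}\label{pb1}
Given $h$, minimize $\sup_{g\in L^2(\Omega)}J_1(h;v,g)$ over $v\in\cU_R$. A minimizer is a low-regret control if $\gamma>0$ and a no-regret control if $\gamma=0$.
\end{problem}

\begin{problem}\label{pb2}
Given $\eps>0$, find $h$ such that Problem \ref{pb1} has a solution and every solution $v$ satisfies
\[
\sup_{g\in L^2(\Omega)}\|y(T;h,v,g)\|\le\eps .
\]
\end{problem}

\subsection{Main results}

Two conditions decide the matter:
\begin{gather}
\int_1^\infty\frac{ds}{f(s)}<\infty,\tag{O}\label{O}\\
\int_1^\infty\frac{ds}{\sqrt{F(s)}}=\infty.\tag{K}\label{K}
\end{gather}
The first is Osgood's condition. The second is the \emph{failure} of the Keller--Osserman condition \cite{Ke,Os}. The function $f(s)=s\log^p(1+|s|)$ satisfies Assumption \ref{A} for all $p>0$, and it satisfies both conditions exactly when $1<p\le2$. We begin with the follower.

\begin{theorem}\label{th1}
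Assume \eqref{O}, and let $h\in L^2(\omega_T)$ vanish near $t=0$. Then Problem \ref{pb1} has a solution for all $\mu>0$, $\gamma\ge0$ and $R\in(0,\infty]$. Every solution satisfies $\mu\|v\|^2_{L^2(\cO_T)}\le C$, where $C$ depends on $h$ but not on $\mu,\gamma,R$.
\end{theorem}

The next theorem is the main result.

\begin{theorem}\label{th2}
Let $R<\infty$ and suppose that $\Omega\setminus\overline{\omega\cup\cO}\ne\emptyset$. The following are equivalent.
\begin{enumerate}[(i)]
\item Conditions \eqref{O} and \eqref{K} hold.
\item For every $\eps>0$ there is a step function $h=h(t)$, vanishing near $t=0$, such that
\[
\|y(T;h,v,g)\|\le\eps\qquad\text{for all }g\in L^2(\Omega)\text{ and all }v\in\cU_R .
\]
\item For every $\eps>0$ there are $h\in L^2(\omega_T)$ and $v\in L^2(\cO_T)$ such that $\{y(T;h,v,g):g\in L^2(\Omega)\}$ has diameter at most $\eps$ in $L^2(\Omega)$.
\end{enumerate}
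The implication (i)$\Rightarrow$(ii) needs no condition on $\omega$ and $\cO$. Under (i), Problem \ref{pb2} with $R<\infty$ is solved by a control independent of $\mu,\gamma,z_d,\cO,\cO_d$. With $R=\infty$ it is solvable for $\mu\ge\mu_0$, where $\mu_0$ depends on $\eps$ and the data but not on $\gamma$.
\end{theorem}

Thus, when (i) fails, the missing datum cannot be eliminated even if the two players cooperate. The theorem covers the ordinary semilinear heat equation, for which we know of no earlier statement of this kind. It also covers $k(x)=x^\alpha$ with $\alpha\ge2$, where linear null controllability fails \cite{CMV}.

In the setting of \cite{DKF}, every target can be approached.

\begin{theorem}\label{th3}
Assume \eqref{W}, \eqref{O}, \eqref{K} and $R<\infty$. For every $y_T\in L^2(0,1)$ and $\eps>0$ there is $h\in L^2(\omega_T)$, vanishing near $t=0$, such that $\|y(T;h,v,g)-y_T\|\le\eps$ for all $g\in L^2(0,1)$ and all $v\in\cU_R$.
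\end{theorem}

The last two results concern the leader alone. The exact objective \eqref{goal} is out of reach of bounded controls. It is attained, in a limiting sense, by a control that is singular at one instant.

\begin{theorem}\label{th4}
No bounded $h$ satisfies $y(T;h,0,g)=0$ for all $g$. Now assume \eqref{O} and \eqref{K}. Assume also either \eqref{W}, or that $\Omega$ is smooth and $k$ is smooth and positive definite on $\overline\Omega$. Then there is a control $h$, bounded from below, and bounded outside every neighbourhood of $t=T/2$, such that
\[
\lim_{m\to\infty}\ \sup_{g\in L^2(\Omega)}\|y(T;\min(h,m),0,g)\|=0 .
\]
So the state associated with $h$, defined as the increasing limit of these truncated states, vanishes at time $T$ for every $g$.
\end{theorem}

To measure what bounded controls can do, put
\[
E(M)=\inf_{\|h\|_\infty\le M}\ \sup_{g\in L^2(\Omega)}\|y(T;h,0,g)\| .
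\]

\begin{theorem}\label{th5}
Assume \eqref{W}, \eqref{O} and \eqref{K}, and let $\omega=(a,b)$ with $0<a<b<1$. Define $D$ and $S(M,d)>0$ by
\[
D=\max\Big\{\int_0^a\frac{dx}{\sqrt{k}},\ \int_b^1\frac{dx}{\sqrt k}\Big\},\qquad
\int_{S(M,d)}^M\frac{ds}{\sqrt{2F(s)+s^2}}=d .
\]
For every small $\delta>0$ and all sufficiently large $M$,
\begin{equation}\label{rate}
(T-\delta)\,f'\big(S(M,D+\delta)\big)\le\log\frac1{E(M)}\le(T+\delta)\,f'\big(S(M,D-\delta)\big).
\end{equation}
In particular, for $f(s)=s\log^p(1+|s|)$,
\begin{equation}\label{ratelog}
\lim_{M\to\infty}\frac{\log(1/E(M))}{\log^pM}=
\begin{cases}T&\text{if }1<p<2,\\ Te^{-2D}&\text{if }p=2.\end{cases}
\end{equation}
\end{theorem}

\begin{remark}
The proof of Theorem \ref{th2} uses no Carleman inequality. By \eqref{O}, a short pause puts all solutions below a common bound. By \eqref{K}, a strong push in $\omega$ then makes them large on most of $\Omega$. There $f'$ is large, so they merge. We string together many pushes with variable amplitudes. The Borsuk--Ulam theorem selects the amplitudes so that the solution issued from zero comes back near zero, while at least one push has full strength. All other solutions then follow it.

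Several ingredients are borrowed. The same two integrals classify the limits of source solutions of large mass in the work of Nguyen Phuoc and V\'eron \cite{NV}. Constant controls and the universal bound appear in \cite{LB}; see also \cite{LS}. The obstruction when \eqref{K} fails rests on the classical barrier, used in control theory in \cite{AT,FZ}. The use of a loop from zero to zero is the principle of Coron's return method \cite{Co}. Theorem \ref{th3} uses Sturm's count of sign changes \cite{Ma}; nodal arguments are applied to another control problem in \cite{P3}.
\end{remark}

Section \ref{well} sets up the equation and Section \ref{low} treats the follower. Section \ref{bar} contains the barrier estimates, from which Theorems \ref{th2}--\ref{th5} are derived in Section \ref{null}. Section \ref{concl} lists what is left open. Two standard arguments are placed in the Appendix.

\section{Well-posedness result}\label{well}

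Let $H^1_k(\Omega)\subset L^2(\Omega)\cap H^1_{\rm loc}(\Omega)$ be the completion of $C_c^\infty(\Omega)$ for the norm given by
\[
\|y\|^2_{H^1_k}=\|y\|^2+\int_\Omega k\nabla y\cdot\nabla y\,dx .
\]
It is stable under composition with Lipschitz functions vanishing at $0$. Let $A=-\dv(k\nabla\,\cdot)$ be the associated nonnegative self-adjoint operator, and put
\[
\cL y=y_t-\dv(k\nabla y)+a_0y+f(y).
\]
Under \eqref{W}, $H^1_k$ is the usual space of absolutely continuous $z$ with $\sqrt k z_x\in L^2$ and $z(0)=z(1)=0$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{point}
z(x)^2\le\min\Big\{\int_0^x\frac1k,\int_x^1\frac1k\Big\}\int_0^1kz_x^2\,dx .
\end{equation}

\begin{theorem}\label{exist}
Let $g\in L^2(\Omega)$ and $u\in L^2(Q)$. There is a unique $y\in C([0,T];L^2(\Omega))$ with $y(0)=g$, $y(t)\in D(A)$ for a.e.\ $t$, $\cL y=u$, and
\begin{equation}\label{smooth}
\sup_{t}\big(\|y(t)\|^2+t\|y(t)\|^2_{H^1_k}\big)+\int_0^Tt\big(\|y_t\|^2+\|Ay\|^2+\|f(y)\|^2\big)dt\le C\big(\|g\|^2+\|u\|^2_{L^2(Q)}\big),
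\end{equation}
where $C=C(T,\|a_0\|_\infty)$. For fixed $g$, the map $u\mapsto y$ is weakly sequentially continuous in $L^2(Q)$.
\end{theorem}

The proof is in the Appendix. The same statement holds on any subinterval of $(0,T)$.

Since $f$ is nondecreasing and $a_0\ge0$, testing with $(y_1-y_2)^+$ gives the \emph{comparison principle}. Suppose that $\cL y_1\le\cL y_2$ in $(s,t)\times\Omega'$, that $y_1\le y_2$ at time $s$, and that $y_1\le y_2$ on $\partial\Omega'$ in the sense that $(y_1-y_2)^+\in H^1_k(\Omega')$. Then $y_1\le y_2$ in $(s,t)\times\Omega'$. In the same way, two solutions with right-hand sides $u_1,u_2$ satisfy
\begin{equation}\label{contr}
\|y_1(t)-y_2(t)\|_{L^q}\le\|y_1(s)-y_2(s)\|_{L^q}+\int_s^t\|u_1-u_2\|_{L^q},\qquad s\le t,\quad q\in\{2,\infty\}.
\end{equation}
If $u_1=u_2$, then $z=y_1-y_2$ solves
\begin{equation}\label{diff}
z_t-\dv(k\nabla z)+(a_0+c)z=0,\qquad c=\int_0^1f'(y_2+\theta z)\,d\theta\ge0 .
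\end{equation}

Under \eqref{O}, define $\eta:(0,\infty)\to(0,\infty)$ by $\int_{\eta(t)}^\infty ds/f(s)=t$. Then $\eta'=-f(\eta)$ and $\eta(0+)=\infty$. Also $f(s)/s$ is nondecreasing on $(0,\infty)$, and unbounded by \eqref{O}. Hence $f'(s)\ge f(s)/s\to\infty$.

\begin{lemma}\label{univ}
Assume \eqref{O}. Every solution with $u=0$ on $(s,t)$ satisfies $|y(t)|\le\eta(t-s)$. For each $\ell>0$ there is a compact set $\cK_\ell\subset L^2(\Omega)$ that contains $y(t)$ whenever $u=0$ on $(t-2\ell,t)$.
\end{lemma}

\begin{proof}
If $y(s)$ is bounded, compare $y$ with $\pm\eta(\cdot-s+\nu)$ for small $\nu>0$. The general case follows by density and \eqref{contr}. Next, apply \eqref{smooth} on $(t-\ell,t)$, where the initial state is bounded by $\eta(\ell)$. It shows that $y(t)$ lies in a fixed bounded subset of $H^1_k\cap L^\infty$. Such a set is relatively compact in $L^2_{\rm loc}(\Omega)$ by Rellich's theorem. It is relatively compact in $L^2(\Omega)$ because it is uniformly bounded and $|\Omega|<\infty$.
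\end{proof}

\section{Study of Problem \ref{pb1}: low-regret and no-regret followers}\label{low}

\begin{proof}[Proof of Theorem \ref{th1}]
Put $\Phi(v)=\sup_gJ_1(h;v,g)$, and let $t_1>0$ be such that $h=0$ on $(0,t_1)$.

\textbf{Step 1. Bounds.} The states $y(t;h,0,g)$ and $y(t;0,0,g)$ agree for $t\le t_1$. For $t\ge t_1$, Lemma \ref{univ} and \eqref{contr} give
\[
\|y(t;h,0,g)\|\le|\Omega|^{1/2}\eta(t_1)+\sqrt T\|h\|_{L^2(\omega_T)} .
\]
Hence $\Phi(0)\le C$, with $C$ independent of $\mu,\gamma,R$. Taking $g=0$ in the supremum gives
\[
\Phi(v)\ge\mu\|v\|^2_{L^2(\cO_T)}-\|z_d\|^2_{L^2(\cO_d^T)} .
\]
So $\Phi$ is coercive, and every $v$ with $\Phi(v)\le\Phi(0)$ satisfies the stated estimate.

\textbf{Step 2. Existence.} By Theorem \ref{exist}, each $J_1(h;\cdot,g)$ is weakly sequentially lower semicontinuous. So is the supremum $\Phi$. Since $\cU_R$ is weakly closed, $\Phi$ attains its minimum there.
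\end{proof}

\section{Barrier inequalities}\label{bar}

Our main barriers are built from one profile. Let
\[
G(s)=\int_1^s\frac{d\sigma}{\sqrt{2F(\sigma)+\sigma^2}}\quad(s>0),\qquad G_\infty=G(+\infty).
\]
Convexity gives $2F(s)\le sf(s)$, so $F(s)/s^2$ is nondecreasing. It follows that $G(0+)=-\infty$, and that $G_\infty=\infty$ if and only if \eqref{K} holds. The inverse $W=G^{-1}:(-\infty,G_\infty)\to(0,\infty)$ satisfies
\[
W(0)=1,\qquad W'=\sqrt{2F(W)+W^2},\qquad W''=f(W)+W .
\]
In particular $W'^2\le WW''$, and therefore
\begin{equation}\label{Wineq}
0<W\le W'\le W'',\qquad f(W)\le W'' .
\end{equation}

\subsection{An intermediate lower bound}

\begin{prop}\label{fill}
Assume \eqref{K}. Let $\sigma,B,L>0$ and let $K\subset\Omega$ be compact. There is $M>0$ with the following property. If $y$ is a solution with $u=M\chi_\omega$ on an interval $(s,s+2\sigma)\subset(0,T)$, and $y(s)\ge-B$, then $y\ge L$ on $(s+\sigma,s+2\sigma)\times K$.
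\end{prop}

\begin{proof}
Take a ball $\omega_0\Subset\omega$ and a smooth connected open set $\Omega'$ with $K\cup\overline{\omega_0}\subset\Omega'\Subset\Omega$. By \cite[Lemma 1.1]{FI} there is $\psi\in C^2(\overline{\Omega'})$ with
\[
0<\psi\le1\text{ in }\Omega',\qquad\psi=0\text{ on }\partial\Omega',\qquad\nabla\psi\ne0\text{ on }\overline{\Omega'}\setminus\omega_0 .
\]
Let $\vartheta(t)=(1-(t-s)/\sigma)^+$ and, for $\lambda>0$,
\[
w(t,x)=W\big(\lambda(\psi(x)-\vartheta(t))\big)-1-B .
\]
This is defined for every $\lambda$ because of \eqref{K}. Since $w\le W$, we have $a_0w+f(w)\le\|a_0\|_\infty W+f(W)$. So \eqref{Wineq} gives
\begin{equation}\label{resid}
\cL w\le\Big[\frac\lambda\sigma+\lambda|\dv(k\nabla\psi)|+\|a_0\|_\infty+1-\lambda^2k\nabla\psi\cdot\nabla\psi\Big]W''\big(\lambda(\psi-\vartheta)\big).
\end{equation}
Fix $\lambda$ so large that the bracket is negative on $\overline{\Omega'}\setminus\omega_0$ and $W(\lambda\min_K\psi)\ge L+1+B$. Then fix $M>0$ larger than the right-hand side of \eqref{resid} on $\omega_0$. Thus $\cL w\le M\chi_\omega$ in $\Omega'$.

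By comparison with a constant, $y\ge-B$ throughout. Also $w\le-B$ at $t=s$ and on $\partial\Omega'$. Hence $y\ge w$ in $\Omega'$, and $w\ge L$ on $K$ once $t\ge s+\sigma$.
\end{proof}

\subsection{Loss and persistence of the initial datum}

\begin{prop}\label{forget}
Assume \eqref{O} and \eqref{K}. For all $\sigma,\eps>0$ there is $M=M(\sigma,\eps)$ with the following property. Let $(s,s+3\sigma)\subset(0,T)$. Let $u=0$ on $(s,s+\sigma)$, and let $u\equiv M\chi_\omega$ or $u\equiv-M\chi_\omega$ on $(s+\sigma,s+3\sigma)$. Then any two solutions with this right-hand side, whatever their values at time $s$, satisfy
\[
\|y_1(s+3\sigma)-y_2(s+3\sigma)\|\le\eps .
\]
\end{prop}

\begin{proof}
Since $f$ is odd, it suffices to treat the positive sign. By Lemma \ref{univ}, $|y_i(s+\sigma)|\le B:=\eta(\sigma)$. By \eqref{contr}, $z=y_1-y_2$ satisfies $|z|\le2B$ from that time on.

Given $K$ and $L$, take $M$ from Proposition \ref{fill}. On $(s+2\sigma,s+3\sigma)\times K$ both solutions are at least $L$, so the coefficient $c$ in \eqref{diff} is at least $f'(L)$ there. On this time interval,
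\[
\frac12\frac d{dt}\|z\|^2\le-f'(L)\int_Kz^2\,dx\le-f'(L)\big(\|z\|^2-4B^2|\Omega\setminus K|\big).
\]
Consequently
\[
\|z(s+3\sigma)\|^2\le4B^2\big(|\Omega|e^{-2\sigma f'(L)}+|\Omega\setminus K|\big).
\]
Since $f'(L)\to\infty$, this is at most $\eps^2$ for suitable $K$ and $L$.
\end{proof}

Conversely, the initial datum is remembered wherever the solutions stay bounded. For a ball $\cB_0\Subset\Omega$, let $\lambda_0$ be the first Dirichlet eigenvalue of $-\dv(k\nabla\,\cdot)$ in $\cB_0$. Let $\phi$ be its positive eigenfunction with maximum $1$, extended by zero.

\begin{lemma}\label{persist}
Let $y_1,y_2$ be solutions with the same right-hand side and with initial data $\phi$ and $0$. If $|y_1|,|y_2|\le L$ on $(0,T)\times\cB_0$, then
\[
\|y_1(T)-y_2(T)\|\ge\|\phi\|\exp\big(-T(\lambda_0+\|a_0\|_\infty+f'(L))\big).
\]
\end{lemma}

\begin{proof}
By comparison $z=y_1-y_2\ge0$. In \eqref{diff} we have $c\le f'(L)$ on $\cB_0$. So the function $e^{-t(\lambda_0+\|a_0\|_\infty+f'(L))}\phi$ is a subsolution of \eqref{diff} in $\cB_0$, and it lies below $z$.
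\end{proof}

\section{Resolution of Problem \ref{pb2}: control of all initial data}\label{null}

We use the Borsuk--Ulam theorem in the following form: \emph{a continuous odd map from the boundary of $[-1,1]^{N+1}$ to an $N$-dimensional real vector space has a zero.}

\begin{prop}\label{key}
Assume \eqref{O} and \eqref{K}. Let $0\le t_1<t_2\le T$ and $\eps>0$. There is a step function $h(t)$, supported in the first third of $(t_1,t_2)$, such that every solution of $\cL y=h\chi_\omega$ on $(t_1,t_2)$ satisfies $\|y(t_2)\|\le\eps$.
\end{prop}

\begin{proof}
\textbf{Step 1. A family of controls.} Let $\ell=(t_2-t_1)/3$. Since $\cK_\ell$ is compact, there is an orthogonal projection $P$ of finite rank $N$ with $\|y-Py\|\le\eps/2$ on $\cK_\ell$. Put
\[
\sigma=\frac{\ell}{3(N+1)},\qquad s_j=t_1+3j\sigma,
\]
and take $M=M(\sigma,\eps/2)$ from Proposition \ref{forget}. This order of choices is possible because $\cK_\ell$ does not depend on the size of the control. For $\theta=(\theta_0,\dots,\theta_N)\in[-1,1]^{N+1}$ let
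\[
h_\theta=M\sum_{j=0}^N\theta_j\,\chi_{(s_j+\sigma,\,s_j+3\sigma)} ,
\]
and let $y_\theta$ solve $\cL y_\theta=h_\theta\chi_\omega$ with $y_\theta(t_1)=0$.

\textbf{Step 2. Choice of $\theta$.} The map $\theta\mapsto Py_\theta(t_2)$ is continuous by \eqref{contr}, and odd because $f$ is odd. So it vanishes at some $\theta$ on the boundary of the cube. Since $h_\theta=0$ on $(t_2-2\ell,t_2)$, we have $y_\theta(t_2)\in\cK_\ell$. Hence $\|y_\theta(t_2)\|\le\eps/2$.

\textbf{Step 3. The other solutions.} As $\theta$ lies on the boundary, $|\theta_j|=1$ for some $j$. Proposition \ref{forget} applies on $(s_j,s_j+3\sigma)$. Any solution $y$ with control $h_\theta$ is therefore within $\eps/2$ of $y_\theta$ at time $s_j+3\sigma$. By \eqref{contr} this remains true at time $t_2$.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}

\textbf{Step 1. (i) implies (ii).} Choose $t_1\in(0,T)$ with $R\sqrt{T-t_1}\le\eps/2$. Take $h$ from Proposition \ref{key} on $(t_1,T)$ with accuracy $\eps/2$, and extend it by zero. Compare $y(\cdot\,;h,v,g)$ with the solution that has the same value at $t_1$ and right-hand side $h\chi_\omega$. By \eqref{contr},
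\[
\|y(T;h,v,g)\|\le\frac\eps2+\int_{t_1}^T\|v\chi_{\cO}\|\,dt\le\eps .
\]
Together with Theorem \ref{th1}, this solves Problem \ref{pb2} for $R<\infty$. For $R=\infty$, use the control built for the budget $1$. By Theorem \ref{th1}, all solutions of Problem \ref{pb1} lie in $\cU_1$ once $\mu$ is large, uniformly in $\gamma$.

Clearly (ii) implies (iii).

\textbf{Step 2. (iii) implies \eqref{O}.} Suppose that \eqref{O} fails. Then for each $m>0$ the solution of $\zeta'=-f(\zeta)$ with $\zeta(T)=m$ exists on $[0,T]$. Fix a ball $\cB_0\Subset\Omega$ and put $\beta=e^{-t(\lambda_0+\|a_0\|_\infty)}\phi$, which takes values in $[0,1]$. By convexity,
\[
\cL(\beta\zeta)\le f(\beta\zeta)-\beta f(\zeta)\le0\quad\text{in }(0,T)\times\cB_0 .
\]
For $g=\zeta(0)\phi$, the uncontrolled solution is nonnegative, and hence $y(T;0,0,g)\ge m\beta(T)$. By \eqref{contr}, fixed controls $h,v$ change the final state by an amount bounded independently of $g$. So the set in (iii) is unbounded for every $h$ and $v$.

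\textbf{Step 3. (iii) implies \eqref{K}.} Suppose that $G_\infty<\infty$. Take a ball $\cB\Subset\Omega\setminus\overline{\omega\cup\cO}$, with centre $x_0$ and radius $r$, and put
\[
\bar w(x)=W\big(G_\infty-\nu(r^2-|x-x_0|^2)\big).
\]
For small $\nu>0$ we have $\bar w\ge1$. Then $\bar w\le f(\bar w)/f(1)$, and \eqref{Wineq} gives
\[
|\dv(k\nabla\bar w)|\le C\nu\big(f(\bar w)+\bar w\big)\le f(\bar w)
\]
if $\nu$ is small enough. Thus $\cL\bar w\ge0$ in $\cB$, and $\bar w\to\infty$ at $\partial\cB$.

Let $h,v$ be bounded and $|g|\le1$. The state is bounded by \eqref{contr}, so comparison on slightly smaller balls gives $|y|\le\bar w$ in $(0,T)\times\cB$. Apply Lemma \ref{persist} on the concentric ball $\cB_0$ of radius $r/2$. It yields
\[
\|y(T;h,v,\phi)-y(T;h,v,0)\|\ge c_0>0,
\]
with $c_0$ independent of $h$ and $v$. By density this holds for all $L^2$ controls, so (iii) fails. \qed

\subsection{Proof of Theorem \ref{th3}}

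Choose $a<b$ with $[a,b]\subset\omega$. We first work on $I=(0,b)$ with a boundary control $u\in C_c^\infty(t_1,T)$:
\begin{equation}\label{bc}
\cL y=0\text{ in }(t_1,T)\times I,\qquad y(t,0)=0,\qquad y(t,b)=u(t),\qquad y(t_1)=0 .
\end{equation}
Let $\psi(x)=\int_0^xk^{-1}\big/\int_0^bk^{-1}$. Then $(k\psi')'=0$, and $k\psi'^2$ is integrable and bounded below by a positive constant.

To solve \eqref{bc}, subtract $u\psi$, truncate $f$, and remove the truncation by the maximum principle. This gives a unique bounded solution, with $y-u\psi\in H^1(t_1,T;L^2)\cap L^2(t_1,T;D(A))$, where the spaces and $A$ now refer to $I$. By \eqref{point} on $I$, it is continuous on the closed rectangle. By comparison, it depends continuously on $u$ in the uniform norm. The results of Section \ref{well}, with $\Omega=I$, apply while $u=0$.

Let $z_T\in C_c^\infty(I)$. Steps 1--3 show that, for every $t_1$ close enough to $T$, some $u$ gives $\|y(T)-z_T\|\le3\eps$.

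\textbf{Step 1. An odd map.} Choose $B_1$ with $|z_T|\le B_1\psi$. For $\theta_0\in[-1,1]$, let $Y_{\theta_0}$ solve $\cL Y=0$ on $(t_1,T)\times I$ with zero boundary values and $Y(t_1)=\theta_0z_T$. By comparison, $|Y_{\theta_0}|\le B_1\psi$. Applying \eqref{contr} to $Y_1$ and to the stationary function $z_T$ gives
\[
\|Y_1(T)-z_T\|\le C(T-t_1)\le\eps
\]
for $t_1$ close to $T$.

Let $\ell=(T-t_1)/3$. Let $P$ be the orthogonal projection of $L^2(I)$ onto the polynomials of degree less than $N$, where $N\ge1$ is so large that $\|y-Py\|\le\eps$ on $\cK_\ell$. Put $\sigma=\ell/(5N)$ and $s_j=t_1+5(j-1)\sigma$ for $1\le j\le N$. Choose $\varphi_j\in C_c^\infty(s_j+2\sigma,s_j+5\sigma)$ with $\varphi_j\ge0$ and $\varphi_j=1$ on $[s_j+3\sigma,s_j+4\sigma]$.

Let $y_\theta$ solve \eqref{bc} with $u=M\sum_{j=1}^N\theta_j\varphi_j$, where $M$ is fixed in Step 2. By the Borsuk--Ulam theorem, there is $\theta=(\theta_0,\dots,\theta_N)$ on the boundary of $[-1,1]^{N+1}$ such that
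\begin{equation}\label{moments}
Pz(T)=0,\qquad\text{where }z=y_\theta-Y_{\theta_0}.
\end{equation}
Replacing $\theta$ by $-\theta$ if necessary, we may suppose that one coordinate equals $1$. If $\theta_0=1$, then $\|z(T)\|\le2\eps$, since $y_\theta(T)$ and $Y_1(T)$ lie in $\cK_\ell$. This is the desired conclusion. It remains to exclude $\theta_j=1$ for $j\ge1$.

\textbf{Step 2. A full push makes $z$ positive.} We have $u=0$ on $(s_j,s_j+2\sigma)$. By Lemma \ref{univ} and \eqref{smooth}, $\|Ay_\theta(t)\|\le C(\sigma)$ at some time $t$ in this interval. The flux $k\,\partial_xy_\theta(t)$ vanishes somewhere by Rolle's theorem, so it is bounded by $C(\sigma)$. Hence $|y_\theta(t)|\le B\psi$, with $B$ independent of $M$, $\theta$ and $j$.

Suppose that $\theta_j=1$. By comparison, $y_\theta(s_j+3\sigma)\ge-B\psi$. Let $\vartheta$ decrease linearly from $1$ to $0$ on $[s_j+3\sigma,s_j+4\sigma]$, and put
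\[
w=W\big(\lambda(\psi-\vartheta)\big)-W(-\lambda\vartheta)-(B+1)\psi .
\]
Inequality \eqref{resid} holds for this $w$ too, so $\cL w\le0$ for large $\lambda$. Here $kw_x\in W^{1,1}(I)$, which suffices for comparison because the test functions are bounded. Fix such a $\lambda\ge B+B_1+2$, and set $M=W(\lambda)$.

When $\vartheta=1$, convexity of $W$ gives $w\le-B\psi$. Also $w=0$ at $x=0$ and $w\le M$ at $x=b$. Hence $y_\theta\ge w$. At time $t^*=s_j+4\sigma$ we have $w\ge(\lambda-B-1)\psi$, because $W'(0)\ge1$. Therefore
\begin{equation}\label{pos}
z(t^*)\ge\psi .
\end{equation}

\textbf{Step 3. Counting sign changes.} On $[t^*,T]\times\overline I$, the function $z$ solves the linear equation \eqref{diff} with $c$ bounded. Let $Z$ be any solution of this linear equation, with the regularity and lateral values of $z$, such that $Z(t^*)\ge0$ and $PZ(T)=0$. We claim that $Z(T)=0$.

Every connected component $U$ of $\{Z>0\}$ in the closed rectangle meets the parabolic boundary. Otherwise $(Z-\nu)^+\chi_U$ would vanish near that boundary for each $\nu>0$, and testing with it would give $Z\le\nu$ on $U$. The same holds for $\{Z<0\}$.

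Suppose that $Z(T)$ has strictly alternating signs at $x_0<\dots<x_N$. Join each $(T,x_i)$ to the parabolic boundary by an arc along which $Z$ keeps its strict sign. Consecutive arcs are disjoint. By the Jordan curve theorem, their endpoints occur in the same order along the parabolic boundary. So the boundary values of $Z$ change sign at least $N$ times. But these values are zero at $x=0$, nonnegative at $t=t^*$, and equal to $u$ at $x=b$. They change sign at most $N-j\le N-1$ times, a contradiction.

Hence $Z(T)$ changes sign at most $N-1$ times, and there is a nonzero polynomial $q$ of degree less than $N$ with $qZ(T)\ge0$. Since $\int_IqZ(T)\,dx=0$, the claim follows.

Now take a solution $\zeta$ of the same linear equation, with zero lateral values, such that
\[
0\ne\zeta(t^*)\in C_c^\infty(I),\qquad|\zeta(t^*)|\le\psi,\qquad P\zeta(T)=0 .
\]
It exists because the last requirement consists of $N$ linear conditions. By \eqref{moments} and \eqref{pos}, the claim applies to both $z$ and $z+\zeta$. Hence $\zeta(T)=0$. This contradicts backward uniqueness \cite{BT}: if $A$ is self-adjoint and nonnegative, a strong solution of $\|\zeta_t+A\zeta\|\le C\|\zeta\|$ with $\zeta(T)=0$ vanishes identically. So $\theta_j=1$ is impossible for $j\ge1$.

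\textbf{Step 4. Gluing.} The same argument works on $(a,1)$ with a control at $a$. By density, for $t_1$ close to $T$ we obtain solutions $y^-$ on $(0,b)$ and $y^+$ on $(a,1)$. They vanish at time $t_1$, and at time $T$ they are within $4\eps$ of the restrictions of $y_T$.

Let $0\le\xi\le1$ be smooth, equal to $1$ near $[0,a]$ and to $0$ near $[b,1]$. Put $Y=\xi y^-+(1-\xi)y^+$. Then $\cL Y$ is square integrable and supported in $(a,b)$ in space. Moreover $Y(t_1)=0$ and $\|Y(T)-y_T\|\le8\eps$.

We may take $0<t_0<t_1$ so close to $T$ that $R\sqrt{T-t_0}\le\eps$. Let $h$ be zero on $(0,t_0)$, the control of Proposition \ref{key} on $(t_0,t_1)$, and $\cL Y$ on $(t_1,T)$. By \eqref{contr}, $\|y(T;h,v,g)-y_T\|\le10\eps$ for all $g$ and all $v\in\cU_R$. Since $\eps$ is arbitrary, the theorem follows. \qed

\subsection{Proof of Theorem \ref{th4}}

We need exact control of one known state, at a cost independent of that state.

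\begin{lemma}\label{exact}
Make the assumptions of the second part of Theorem \ref{th4}, and let $0\le t_1<T$. There is $M_0$ such that every $y_0\in L^2(\Omega)$ at time $t_1$ can be steered to $0$ at time $T$ by a control in $\omega$, depending on $y_0$, with $|h|\le M_0$.
\end{lemma}

\begin{proof}
Let $t_2=(t_1+T)/2$ and $B=\eta((t_2-t_1)/3)$. By Lemma \ref{local} in the Appendix, there is $\eps_0>0$ such that states with $|y(t_2)|\le B$ and $\|y(t_2)\|\le\eps_0$ can be steered to zero with $|h|\le1$. Proposition \ref{key} and Lemma \ref{univ} give one bounded control on $(t_1,t_2)$ that achieves both bounds for all $y_0$.
\end{proof}

The first assertion of Theorem \ref{th4} follows from Lemma \ref{persist} with $L=1+T\|h\|_\infty$.

For the second, put $t_j=(1-2^{-j})T/2$ for $j\ge1$. On $(t_j,t_{j+1})$, let $h$ be the nonnegative control of Proposition \ref{forget} with $3\sigma=t_{j+1}-t_j$ and $\eps=1/j$. Let $h=0$ on the rest of $(0,3T/4)$, and write $h_m=\min(h,m)$.

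The states $y(3T/4;h_m,0,0)$ increase with $m$ and are bounded by $\eta(T/4)$. So they converge in $L^2(\Omega)$ to some $y^*$. For fixed $j$ and large $m$ we have $h_m=h$ on $(t_j,t_{j+1})$, and hence
\[
\sup_g\|y(3T/4;h_m,0,g)-y(3T/4;h_m,0,0)\|\le1/j .
\]
Thus $y(3T/4;h_m,0,g)\to y^*$ uniformly in $g$. On $(3T/4,T)$, let $h$ be the bounded control of Lemma \ref{exact} for $y^*$. The conclusion follows from \eqref{contr}. \qed

\subsection{Proof of Theorem \ref{th5}}

Note that $S(M,d)=W(G(M)-d)$, which tends to infinity with $M$.

\textbf{Step 1. Growth of the profile.} Let $\kappa=W'/W$. Since $W'^2\le WW''$, the function $\kappa$ is nondecreasing and
\begin{equation}\label{kap}
W''\ge\kappa W'=\kappa^2W .
\end{equation}
From $2F(s)\ge sf(s/2)$ and \eqref{O} we get
\begin{equation}\label{kapint}
\int_0^\infty\frac{dr}{\kappa(r)}=\int_1^\infty\frac{s\,ds}{2F(s)+s^2}<\infty .
\end{equation}
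In particular $\kappa(r)\to\infty$.

Fix $\delta>0$ and let $s=W(r)$. For large $r$ we have $W(r+\delta/2)\ge se^{\delta\kappa(r)/2}\ge2s$. Convexity gives $F(2s)\ge f'(s)s^2/2$, so $\kappa(r+\delta/2)^2\ge f'(s)/4$. Hence $W(r+\delta)\ge s\exp\big(\frac\delta4\sqrt{f'(s)}\big)$, and
\begin{equation}\label{growth}
\frac{W(r+\delta)}{f'(W(r))\,W(r)}\to\infty\qquad(r\to\infty).
\end{equation}

\textbf{Step 2. Lower bound for $E(M)$.} Suppose that $D=\int_0^ak^{-1/2}$; the other case is the same. Choose $\nu>0$ and a smooth $\rho\ge0$, with $\rho'$ compactly supported in $(0,a)$, such that
\[
\rho=0\text{ on }[a,1],\qquad k\rho'^2\le1-\nu,\qquad\rho\ge D-\delta\text{ near }0 .
\]
Put $\bar w=W(G(M)-\rho)$, and evaluate $W,W',W''$ at $G(M)-\rho$. For large $M$, \eqref{kap} gives $\bar w\ge1$ and
\[
\cL\bar w\ge\nu W''-|(k\rho')'|W'-W\ge W .
\]
On $\omega$ the last quantity equals $M$. Thus $|y|\le\bar w$ whenever $|h|\le M$ and $|g|\le1$. Apply Lemma \ref{persist} on an interval $\cB_0$ where $\rho\ge D-\delta$. It gives
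\[
E(M)\ge c_0\exp\big(-Tf'(S(M,D-\delta))\big),
\]
with $c_0>0$ independent of $M$. The right-hand inequality in \eqref{rate} follows.

\textbf{Step 3. A subsolution.} Let $0<\delta<T/4$. For small $\nu,\nu'\in(0,1/2)$, define $\psi$ outside $\omega$ by $\psi(0)=\psi(1)=0$ and
\[
k\psi'=\pm\sqrt{(1+2\nu)\max(k,\nu')},
\]
with the plus sign on $(0,a]$ and the minus sign on $[b,1)$. Since $1/k\in L^1$, dominated convergence gives $\psi(a),\psi(b)<D+\delta$ when $\nu,\nu'$ are small. Extend $\psi$ to $[a,b]$ by a smooth function with matching values and slopes, taking values in $(0,D+\delta]$. Then $k\psi'$ is Lipschitz on $[0,1]$, and $k\psi'^2\ge1+2\nu$ outside $\omega$. By \eqref{point} there is $C_1$ with
\begin{equation}\label{hardy}
z(x)^2\le C_1\psi(x)\int_0^1kz_x^2\,dx\qquad\text{for all }z\in H^1_k,\ x\in(0,1).
\end{equation}

By \eqref{kap} and \eqref{kapint}, we can fix $r_0$ such that
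\[
\int_{r_0}^\infty\frac{dr}{\nu\kappa(r)}\le\delta,\qquad
\|(k\psi')'\|_\infty W'+\|a_0\|_\infty W\le\nu W''\quad\text{on }[r_0,\infty).
\]
Put $r_M=G(M)-D-2\delta$, which exceeds $r_0$ for large $M$. Let $r(t)$ solve $r'=\nu\kappa(r)$, $r(\delta)=r_0$, until it reaches $r_M$, and keep it constant afterwards. Then $r(t)=r_M$ for $t\ge2\delta$.

Take $h=0$ on $(0,\delta)$ and $h=M$ on $(\delta,T-\delta)$. Let $B=\eta(\delta)$, $C_0=W(r_0+D+\delta)+B$, and
\[
w=W(r(t)+\psi)-W(r(t))-C_0 .
\]
By \eqref{kap} and the monotonicity of $\kappa$, we have $w_t\le\nu W''(r+\psi)$. Hence
\[
\cL w\le(1+2\nu-k\psi'^2)\,W''(r+\psi).
\]
This is nonpositive outside $\omega$. On $\omega$ it is at most $2W''(G(M)-\delta)$. Since $W''\le(f'(W)+1)W$, this quantity is at most $M$ for large $M$, by \eqref{growth}. Also $w\le-B$ at $t=\delta$ and at $x=0,1$. So $y\ge w$ for every initial datum. By convexity and $W'\ge W$,
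\begin{equation}\label{lowy}
y\ge W(r_M)\psi-C_0\qquad\text{on }(2\delta,T-\delta)\times(0,1).
\end{equation}

\textbf{Step 4. Upper bound for $E(M)$.} Let $\Gamma=f'(W(r_M-\delta))=f'(S(M,D+3\delta))$. For large $M$, \eqref{lowy} and \eqref{growth} give $y\ge W(r_M-\delta)$ on the set $\{C_1\Gamma\psi\ge1\}$. So the difference $z$ of any two states satisfies \eqref{diff} with $c\ge\Gamma$ on that set. On its complement, \eqref{hardy} gives $\Gamma z^2\le\int_0^1kz_x^2\,dx$. Therefore, on $(2\delta,T-\delta)$,
\[
\frac12\frac d{dt}\|z\|^2\le-\int_0^1(kz_x^2+cz^2)\,dx\le-\Gamma\|z\|^2 ,
\]
and $\|z(T-\delta)\|\le2Be^{-(T-3\delta)\Gamma}$.

On $(T-\delta,T)$, use Lemma \ref{exact} to steer $y(T-\delta;h,0,0)$ to zero. The bound $M_0$ does not depend on $M$, so this control is admissible for large $M$. By \eqref{contr},
\[
E(M)\le2Be^{-(T-3\delta)\Gamma}\le e^{-(T-4\delta)\Gamma}.
\]
Replacing $\delta$ by $\delta/4$ gives the left-hand inequality in \eqref{rate}.

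\textbf{Step 5. The logarithmic absorption.} Here $f'(s)\sim\log^ps$ and $2F(s)+s^2\sim s^2\log^ps$. So, for fixed $d>0$,
\[
\int_{\log S(M,d)}^{\log M}m^{-p/2}\,dm\to d .
\]
Thus $\log S(M,d)/\log M$ tends to $1$ if $p<2$, and to $e^{-d}$ if $p=2$. Letting $M\to\infty$ and then $\delta\to0$ in \eqref{rate} gives \eqref{ratelog}. \qed

\section{Concluding remarks}\label{concl}

Under Assumption \ref{A}, a localized leader can do without the initial datum exactly when the absorption is strong enough to bring all solutions down from infinity, and weak enough to let a large signal cross the domain. The linear equation fails the first requirement, and every superlinear power fails the second.

Three extensions are not proved here. The first is to remove the oddness of $f$, on which the Borsuk--Ulam argument depends. The second is to reach arbitrary targets in dimension $n\ge2$. The third is to solve Problem \ref{pb2} for a follower with unlimited budget when $\mu$ is fixed and $\eps\to0$.

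\section{Appendix}

\subsection*{Proof of Theorem \ref{exist}}

\textbf{Step 1. Existence and estimates.} The Yosida approximations $f_\lambda$ of $f$ are Lipschitz and nondecreasing, and they vanish at $0$. Hence $(Ay,f_\lambda(y))\ge0$ for $y\in D(A)$. By \cite[Th\'eor\`eme 4.4]{Br}, this implies that $A+f$ is maximal monotone on $\{y\in D(A):f(y)\in L^2\}$. On this domain $(Ay,f(y))\ge0$. By maximality, $A+f$ is the subdifferential of
\[
\mathcal E(y)=\int_\Omega\Big(\frac12k\nabla y\cdot\nabla y+F(y)\Big)dx .
\]
By \cite[Th\'eor\`eme 3.6]{Br}, for $g\in L^2(\Omega)$ and $\tilde u\in L^2(Q)$ the problem $y_t+\partial\mathcal E(y)=\tilde u$, $y(0)=g$, has a unique solution with $\sqrt t\,y_t\in L^2(Q)$. Moreover $\mathcal E(y)$ is integrable, and locally absolutely continuous on $(0,T]$. Picard iteration on $\tilde u=u-a_0y$ solves our equation, and uniqueness follows from \eqref{contr}.

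Testing with $y$ bounds $\sup\|y\|^2$ and $\int_0^T\mathcal E(y)\,dt$. Testing with $ty_t$ then bounds $\sup t\,\mathcal E(y)$ and $\int_0^Tt\|y_t\|^2dt$. Finally $\|Ay\|^2+\|f(y)\|^2\le\|u-a_0y-y_t\|^2$. This proves \eqref{smooth}.

\textbf{Step 2. Weak continuity.} Let $u_m\rightharpoonup u$ in $L^2(Q)$. By \eqref{smooth} and Rellich's theorem, a subsequence of the solutions $y_m$ converges to some $y$, weakly in $L^2(Q)$ and almost everywhere. For every $\delta>0$, the functions $\partial_ty_m$, $Ay_m$ and $f(y_m)$ then converge weakly in $L^2((\delta,T)\times\Omega)$ to $y_t$, $Ay$ and $f(y)$. So $\cL y=u$. If $y^0$ is the uncontrolled solution, then $\|y_m(t)-y^0(t)\|\le C\sqrt t$ by \eqref{contr}. Hence $y$ takes the initial value $g$. Uniqueness identifies the limit, so the whole sequence converges. \qed

\subsection*{Local null controllability}

\begin{lemma}\label{local}
Assume either \eqref{W}, or that $\Omega$ is smooth and $k$ is smooth and positive definite on $\overline\Omega$. Let $0\le t_2<T$ and $B>0$. There is $\eps_0>0$ such that every $y_0$ with $|y_0|\le B$ and $\|y_0\|\le\eps_0$ can be steered from time $t_2$ to $0$ at time $T$ by a control in $\omega$ with $|h|\le1$.
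\end{lemma}

\begin{proof}
Fix a ball $\omega_1\Subset\omega$. We use the linear null controllability theorem, proved in \cite{ACF} under \eqref{W} and in \cite{FI} in the smooth case. It states that if $\|c\|_\infty\le L$ and $y_0\in L^2(\Omega)$, there is $u$ supported in $\omega_1$, with $\|u\|_{L^2}\le C_L\|y_0\|$, such that the solution of
\[
y_t+Ay+cy=u,\qquad y(t_2)=y_0,
\]
vanishes at time $T$.

\textbf{Step 1. Bounded controls.} Let $Y$ be the solution with $u=0$. Let $\beta(t)$ be smooth, equal to $1$ near $t_2$ and to $0$ near $T$. Let $\xi\in C_c^\infty(\omega)$ equal $1$ near $\overline{\omega_1}$. The function $q=y-\beta Y$ has zero initial value and right-hand side $u-\beta'Y$. The function $y-\xi q$ goes from $y_0$ to $0$, with right-hand side
\[
h=\xi\beta'Y+2k\nabla\xi\cdot\nabla q+\dv(k\nabla\xi)\,q .
\]
Since $u=0$ near the support of $\nabla\xi$, interior parabolic estimates \cite{LSU} give $\|h\|_\infty\le C_L'\|y_0\|$.

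\textbf{Step 2. Fixed point.} Let $Z$ be the set of $z\in L^2((t_2,T)\times\Omega)$ with $|z|\le B+T$. For $z\in Z$ put $c_z=a_0+f(z)/z$, where the quotient is $f'(0)$ at $z=0$. Then $0\le c_z\le L:=\|a_0\|_\infty+f'(B+T)$. Take $\eps_0=1/C_L'$.

Let $\Lambda(z)$ be the set of solutions of $y_t+Ay+c_zy=h\chi_\omega$ with $y(t_2)=y_0$, $y(T)=0$ and $|h|\le1$. It is convex, and nonempty by Step 1. It is contained in $Z$ by the maximum principle. The energy estimate, the Aubin--Lions lemma on compact subsets of $\Omega$, and the uniform bound show that the range of $\Lambda$ is relatively compact in $L^2$. Its graph is closed, by dominated convergence and weak-$*$ compactness of the controls. Kakutani's theorem gives a fixed point, which is the required trajectory.
\end{proof}

\end{document}
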